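\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, enumerate}
\usepackage[margin=22mm]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}

\begin{document}
\title{A Classification of Determinant Bounds for\\ $(n-1)$-Locally Positive Semidefinite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A symmetric matrix of order $n$ is $k$-locally positive semidefinite if its principal submatrices of order $k$ are positive semidefinite. When $k=n-1$, the determinant is the only principal minor that can be negative, and one asks which products of the other principal minors control it.

We answer this question completely. For nonnegative exponents $w_\alpha$, a bound
\[
\det(A)\ \ge\ -C\prod_{\alpha}\det(A[\alpha])^{w_\alpha}
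\]
holds with some constant $C$ if and only if the exponents satisfy a homogeneity condition and an explicit cut condition. In that case it holds with $C=4$, and this universal constant is best possible for every $n\ge3$. The dichotomy persists when further nested minors appear on the left, so it decides which instances of the inequalities of Hadamard, Fischer, Koteljanskii, Sz\'asz and Fan survive. Contrary to a recent claim, the two-set inequalities of Fischer and Koteljanskii do not. We find the sharp constants for three or more sets. For Lorentzian matrices, the exponents with which the $2\times2$ principal minors control the determinant form exactly the subtour polytope of the traveling salesman problem. The proof rests on splitting-off in hypergraphs.
\end{abstract}

\noindent AMS-MSC: 15A15, 15A45, 15B48; 05C40, 05C65

\section{Introduction}

Large semidefinite programs are often relaxed by imposing positivity only on small principal submatrices. Write $\mathcal S^n$ for the real symmetric matrices of order $n$, and PSD and PD for positive semidefinite and positive definite. The relaxed cones are
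\[
\mathcal S^{n,k}:=\{A\in\mathcal S^n\mid \text{every principal submatrix of $A$ of order $k$ is PSD}\},
\]
and they shrink to the PSD cone as $k$ grows to $n$. Their distance from that cone is studied in \cite{BDMS}, and their spectra in \cite{BDSS,ABDLR}. Hadamard--Fischer inequalities for certain sums of principal minors of order $k$ are proved in \cite{BKSSS}.

Fallat, Mondal and Sendov \cite{FMS} proposed to measure the last step of this hierarchy by the determinant. Following them, we put
\[
S^+_{n,n-1}:=\{A\in\mathcal S^{n,n-1}\mid \det(A)<0\},
\]
and let $S^{++}_{n,n-1}$ consist of the members whose proper principal submatrices are all PD. The benchmarks are the following inequalities for a PSD matrix $A$, where $N:=\{1,\dots,n\}$.
\begin{itemize}
\item \textbf{Hadamard's inequality:} $\det(A)\le a_{11}\cdots a_{nn}$.
\item \textbf{Fischer's inequality:} $\det(A)\le\det(A[\alpha])\det(A[\alpha^c])$.
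\item \textbf{Koteljanskii's inequality:}
\begin{equation}\label{kot}
\det(A[\alpha\cup\beta])\det(A[\alpha\cap\beta])\le\det(A[\alpha])\det(A[\beta]).
\end{equation}
\item \textbf{Fan's inequality} \cite{Fan}\textbf{:} if $\beta_j$ is the set of indices lying in at least $j$ of the sets $\alpha_1,\dots,\alpha_m\subseteq N$, then
\begin{equation}\label{fan}
\prod_{j=1}^m\det(A[\beta_j])\le\prod_{j=1}^m\det(A[\alpha_j]).
\end{equation}
\end{itemize}
Fan's inequality follows by repeated use of \eqref{kot}. It contains the other three, as well as Sz\'asz's bound, in which the $\alpha_j$ are all the sets of a given size.

It is shown in \cite[Theorem 1.1]{FMS} that every $A\in S^+_{n,n-1}$ with $n\ge3$ satisfies
\begin{equation}\label{had}
\det(A)\ge-c_n\,a_{11}\cdots a_{nn},\qquad c_n:=\frac{(n-1)^{n-1}}{(n-2)^n}.
\end{equation}
Theorems 1.2 and 1.3 of that paper assert similar versions of Fischer's and Koteljanskii's inequalities. Those two statements are false. The $3\times3$ matrix with diagonal entries $1$ and all other entries $-1$ has determinant $-4$, while its principal minors of order two vanish. (The argument there applies \eqref{had} to an orthogonal conjugate of $A$, which need not be locally PSD.) So the question behind \cite{FMS} remains: which of the classical inequalities still control the size of the determinant once it is negative?

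Our main result decides this for every inequality whose smaller side is a product of nested principal minors. A \emph{split} is a partition $\{U,U^c\}$ of $N$ into two nonempty sets. We say that $\alpha\subseteq N$ \emph{captures} the split if $\alpha\supseteq U$ or $\alpha\supseteq U^c$.

\begin{thm}[Extended Fan's inequality]\label{main}
Let $n\ge3$ and let $\alpha_1,\dots,\alpha_m$ be proper subsets of $N$. Let $\beta_1\supseteq\dots\supseteq\beta_m$ be subsets of $N$, exactly $t$ of which equal $N$. The following are equivalent.
\begin{enumerate}[\rm(a)]
\item There is a constant $C$ such that
\begin{equation}\label{extfan}
\prod_{j=1}^m\bigl|\det(A[\beta_j])\bigr|\le C\prod_{j=1}^m\det(A[\alpha_j])\qquad\text{for all }A\in S^+_{n,n-1}.
\end{equation}
\item Inequality \eqref{extfan} holds with $C=4^t$.
\item Every index lies in as many of the $\alpha_j$ as of the $\beta_j$, and every split is captured by at most as many of the $\alpha_j$ as of the $\beta_j$.
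\end{enumerate}
For no $n\ge3$ can the number $4$ be replaced by a smaller one.
\end{thm}

Repeated and empty sets are allowed, so using the same $m$ on both sides is no restriction. In words, an instance of Fan's inequality either fails with every constant, or remains true verbatim when $\det(A)$ is replaced by $|\det(A)|/4$. In particular, we obtain all lower bounds for the determinant by products of principal minors.

\begin{cor}\label{weights}
Let $n\ge3$, and let $w_\alpha\ge0$ be real numbers indexed by the nonempty proper subsets of $N$. The inequality
\[
\det(A)\ge-C\prod_\alpha\det(A[\alpha])^{w_\alpha}
\]
holds on $S^+_{n,n-1}$ for some $C$ if and only if
\begin{equation}\label{polytope}
\sum_{\alpha\ni i}w_\alpha=1\ \text{ for every } i\in N,\qquad
\sum_{\alpha\supseteq U}w_\alpha+\sum_{\alpha\supseteq U^c}w_\alpha\le1\ \text{ for every split }\{U,U^c\}.
\end{equation}
In that case it holds with $C=4$.
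\end{cor}

For a particular family of sets the best constant can be smaller. We determine it for the Sz\'asz family in Theorem~\ref{szasz}, and for the Fischer and Koteljanskii families as follows.

\begin{thm}[Extended Fischer's and Koteljanskii's inequalities]\label{blocks}
Let $N$ be the disjoint union of a set $\gamma$, possibly empty, and nonempty sets $\pi_1,\dots,\pi_m$. If $m\ge3$, then every $A\in S^+_{n,n-1}$ satisfies
\begin{equation}\label{extkot}
\det(A)\det(A[\gamma])^{m-1}\ge-c_m\prod_{j=1}^m\det(A[\gamma\cup\pi_j]),
\end{equation}
and $c_m$ is the best constant for each such decomposition of $N$. If $m=2$, then no constant works.
\end{thm}

Matrix inversion carries these results to \emph{Lorentzian} matrices, that is, symmetric matrices with nonnegative entries and at most one positive eigenvalue. The \emph{subtour polytope} \cite{DFJ} consists of the nonnegative edge weights $x_{ij}=x_{ji}$ on the complete graph on $N$ such that
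\[
\sum_{j\ne i}x_{ij}=2\ \text{ for every } i,\qquad \sum_{i\in U,\ j\in U^c}x_{ij}\ge2\ \text{ for every split }\{U,U^c\}.
\]

\begin{thm}\label{lorentz}
Let $n\ge3$ and $x_{ij}\ge0$. There is a constant $C$ such that
\begin{equation}\label{tour}
|\det(B)|\le C\prod_{i<j}\bigl(b_{ij}^2-b_{ii}b_{jj}\bigr)^{x_{ij}/2}
\end{equation}
for all Lorentzian $B\in\mathcal S^n$ if and only if $x$ lies in the subtour polytope. In that case one may take $C=2^{n-2}$, and this is sharp when $x$ is the incidence vector of a Hamiltonian cycle.
\end{thm}

For $k<n-1$ we do not classify all families of sets, but we settle Fischer's inequality at every level of the hierarchy.

\begin{thm}\label{allk}
Let $2\le k<n$, and let $\pi_1,\dots,\pi_m$ be a partition of $N$ with $k\ge|\pi_1|\ge\dots\ge|\pi_m|\ge1$. Consider the exponents $\theta\ge1$ for which there is a constant $C$ such that
\[
|\det(A)|^\theta\le C\prod_{j=1}^m\det(A[\pi_j])\qquad\text{for all $A\in\mathcal S^{n,k}$ with unit diagonal.}
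\]
The least such exponent is $1$ if $|\pi_1|+|\pi_2|\le k$, and it is $2$ if $|\pi_1|<k<|\pi_1|+|\pi_2|$. There is none if $|\pi_1|=k$.
\end{thm}

These theorems belong to the study of bounded ratios of principal minors, surveyed in \cite{FJ}. See \cite{FHJ} for a combinatorial criterion for $M$-matrices, and \cite{HallJ,BB} for PD matrices. Without the nesting assumption, our problem would contain the general bounded ratio problem for PD matrices of order $n-1$. The closest relative of Theorem~\ref{lorentz} is the theorem of Huang, Huh, Soskin and Wang \cite{HHSW} that the bounded ratios of \emph{entries} of Lorentzian matrices form the dual of the cut cone. The combinatorial tool in our proof is a merging theorem of Bern\'ath and Kir\'aly \cite{BK}. It underlies the extension to hypergraphs \cite{BCKK} of the splitting-off theorems of Lov\'asz and Mader. What is new here is that a suitably normalized product of minors is monotone under that operation.

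\section{Notation}

For $\alpha,\beta\subseteq N$, the submatrix of $A$ with rows in $\alpha$ and columns in $\beta$ is $A[\alpha,\beta]$, and $A[\alpha]:=A[\alpha,\alpha]$. We put $\alpha^c:=N\setminus\alpha$, $\det(A[\emptyset]):=1$ and $0^0:=1$, and we abbreviate $\alpha\cup\{i\}$ to $\alpha+i$. The identity and all-ones matrices are $I$ and $J$. For functions of $\delta>0$, the notation $f\asymp g$ means that $f/g$ has a finite positive limit as $\delta\to0^+$.

If $A[\omega]$ is invertible, the Schur complement $A/A[\omega]$ is indexed by $\omega^c$, and
\begin{equation}\label{schur}
\det\bigl((A/A[\omega])[\alpha]\bigr)=\frac{\det(A[\omega\cup\alpha])}{\det(A[\omega])}\qquad\text{for }\alpha\subseteq\omega^c.
\end{equation}
If $A$ is invertible, Jacobi's identity states that $\det(A^{-1}[\alpha])=\det(A[\alpha^c])/\det(A)$. These facts and Cauchy's interlacing theorem can be found in \cite{HJ}.

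A symmetric matrix lies in $S^{++}_{n,n-1}$ exactly when its determinant is negative and its proper principal minors are positive. If $A\in S^+_{n,n-1}$, then $A+\varepsilon I\in S^{++}_{n,n-1}$ for small $\varepsilon>0$. By continuity, it therefore suffices to prove our inequalities on $S^{++}_{n,n-1}$.

\section{Extended Fischer's and Koteljanskii's Inequalities}

This section proves Theorem~\ref{blocks}, whose case $m=3$ is needed for the main theorem. We start with a construction that supplies most of our examples. Let $\pi_1,\dots,\pi_m$ be a partition of $N$ into nonempty sets, and let $Q$ be the $n\times m$ matrix whose columns are their indicator vectors, scaled to length one. For $M\in\mathcal S^m$ put
\[
\widehat M:=I_n+Q(M-I_m)Q^T.
\]
The identity $\det(I+XY)=\det(I+YX)$ gives
\begin{equation}\label{blowup}
\det(\widehat M[\alpha])=\det(I_m-D+DM),\qquad D=\operatorname{diag}(d_1,\dots,d_m),\quad d_j=\frac{|\alpha\cap\pi_j|}{|\pi_j|}.
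\end{equation}

\begin{ex}[Test matrices]\label{test}
Given a split $\{U,U^c\}$, let $A_{U,\delta}:=\widehat M$, where the partition is the split and
\[
M=\begin{pmatrix}\delta&\sqrt{\delta/n}\\ \sqrt{\delta/n}&\delta\end{pmatrix}.
\]
By \eqref{blowup},
\[
\det(A_{U,\delta}[\alpha])=(1-d_1+d_1\delta)(1-d_2+d_2\delta)-d_1d_2\,\delta/n .
\]
If $d_1,d_2<1$, this tends to $(1-d_1)(1-d_2)>0$ as $\delta\to0^+$. If $d_1=1>d_2$, it equals $\delta(1-d_2-d_2/n+d_2\delta)$, and $1-d_2\ge1/(n-1)>d_2/n$. The case $d_2=1>d_1$ is symmetric. For $\alpha=N$ it equals $\delta(\delta-1/n)$. Hence $A_{U,\delta}\in S^{++}_{n,n-1}$ for small $\delta$, and for every $\alpha\subseteq N$,
\begin{equation}\label{orders}
\bigl|\det(A_{U,\delta}[\alpha])\bigr|\asymp
\begin{cases}\delta&\text{if $\alpha$ captures }\{U,U^c\},\\ 1&\text{otherwise.}\end{cases}
\end{equation}
In particular, the determinant has order $\delta$, while the Fischer product for $U$ and $U^c$ has order $\delta^2$.
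\end{ex}

\begin{proof}[Proof of inequality \eqref{extkot}]
Let $A\in S^{++}_{n,n-1}$ and $m\ge3$. Choose $i_j\in\pi_j$ for each $j$, and put
\[
\omega:=N\setminus\{i_1,\dots,i_m\},\qquad \omega_j:=(\gamma\cup\pi_j)\setminus\{i_j\}.
\]
By \eqref{schur}, $A/A[\omega]\in S^{++}_{m,m-1}$. Applying \eqref{had} to this matrix gives
\[
|\det(A)|\le c_m\det(A[\omega])\prod_{j=1}^m\frac{\det(A[\omega+i_j])}{\det(A[\omega])}.
\]
Inequality \eqref{kot} in the PD matrix $A[\omega+i_j]$, and inequality \eqref{fan} in the PD matrix $A[\omega]$, give
\[
\frac{\det(A[\omega+i_j])}{\det(A[\omega])}\le\frac{\det(A[\gamma\cup\pi_j])}{\det(A[\omega_j])}
\quad\text{and}\quad
\det(A[\omega])\det(A[\gamma])^{m-1}\le\prod_{j=1}^m\det(A[\omega_j]).
\]
These three estimates combine to \eqref{extkot}.
\end{proof}

For $m=3$ we have used \eqref{had} only in order three, where $c_3=4$. After scaling, that case is the evident inequality $1+2xyz-x^2-y^2-z^2\ge-4$ for $x,y,z\in[-1,1]$. The next example completes the proof of Theorem~\ref{blocks}.

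\begin{ex}[Sharpness of Theorem~\ref{blocks}]
Let $m\ge2$, and let $G=(1+x)I_m-xJ_m$, where $(m-2)x<1<(m-1)x$. Then $G\in S^{++}_{m,m-1}$ has unit diagonal, and $|\det(G)|=(1+x)^{m-1}((m-1)x-1)$. The supremum of this quantity over $x$ is $c_m$ if $m\ge3$ and $+\infty$ if $m=2$.

Suppose first that $\gamma=\emptyset$, and take $A=\widehat{\delta G}$. For $\alpha\subseteq N$ let $K=\{j\mid\pi_j\subseteq\alpha\}$. By \eqref{blowup},
\[
\det(A[\alpha])=\delta^{|K|}\Bigl(\det(G[K])\prod_{j\notin K}(1-d_j)+O(\delta)\Bigr).
\]
So $A\in S^{++}_{n,n-1}$ for small $\delta$. Moreover $\det(A)=\delta^m\det(G)$ and $\det(A[\pi_j])=\delta$. Thus the constant in \eqref{extkot} must be at least $|\det(G)|$.

To add an index to $\gamma$, replace $A$ by
\[
A'=\begin{pmatrix}1&ze_1^T\\ ze_1&A+z^2e_1e_1^T\end{pmatrix},
\]
where $e_1$ is the first coordinate vector. For large $z$ the lower right block is PD. The Schur complement of the upper left entry is $A$. By \eqref{schur}, $A'\in S^{++}_{n+1,n}$, and both sides of \eqref{extkot} are unchanged. Repeating this step handles every $\gamma$.
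\end{ex}

\subsection{A sharp bound of Sz\'asz type}

Let $P_r(A)$ denote the geometric mean of the principal minors of $A$ of order $r$.

\begin{thm}\label{szasz}
If $A\in S^+_{n,n-1}$ and $1\le r\le n-2$, then
\[
\det(A)\ge-\frac1{n-1}\left(\frac{n-1}{n-1-r}\,P_r(A)\right)^{n/r}.
\]
Equality holds for $G=(n-1)I_n-J_n$.
\end{thm}

\begin{proof}
The principal minors of $G$ of order $r$ equal $(n-1)^{r-1}(n-1-r)$, so $G\in S^+_{n,n-1}$ and $\det(G)=-(n-1)^{n-1}$. Put $p=\det(A)/\det(G)$ and $p_r=P_r(A)/P_r(G)$. The assertion is that $p_r\ge p^{r/n}$.

Let $0\le r\le n-3$. Apply \eqref{extkot} with $|\gamma|=r$ and with $m=n-r$ singletons $\pi_j$, and take the geometric mean over $\gamma$. This gives $|\det(A)|\,P_r(A)^{m-1}\le c_mP_{r+1}(A)^m$. Substitution shows that $G$ gives equality, so $p\,p_r^{\,n-r-1}\le p_{r+1}^{\,n-r}$. Since $p_0=1$ and $n+r(n-r-1)=(r+1)(n-r)$, the assertion follows by induction on $r$.
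\end{proof}

\section{Extended Fan's Inequality}

We now prove Theorem~\ref{main}. It is convenient to index minors by the \emph{deleted} rows and columns. For $A\in S^{++}_{n,n-1}$ and nonempty $S\subseteq N$, define
\begin{equation}\label{phi}
\varphi(S):=\frac{4\det(A[S^c])}{|\det(A)|}.
\end{equation}
The proof of the bound uses only two properties of this positive function.

\begin{lem}\label{axioms}
If $S\cap T\ne\emptyset$, then
\begin{equation}\label{P1}
\varphi(S\cup T)\,\varphi(S\cap T)\le\varphi(S)\,\varphi(T).
\end{equation}
If $X,Y,Z$ are nonempty and pairwise disjoint, then
\begin{equation}\label{P2}
\varphi(X\cup Y\cup Z)^2\le\varphi(X\cup Y)\,\varphi(X\cup Z)\,\varphi(Y\cup Z).
\end{equation}
\end{lem}

\begin{proof}
The first inequality is \eqref{kot} for $S^c$ and $T^c$ in the PD matrix $A[(S\cap T)^c]$. For the second, let $\gamma=(X\cup Y\cup Z)^c$. By \eqref{extkot},
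\[
|\det(A)|\det(A[\gamma])^2\le4\det(A[\gamma\cup Z])\det(A[\gamma\cup Y])\det(A[\gamma\cup X]).
\]
Multiplying by $16/|\det(A)|^3$ gives \eqref{P2}.
\end{proof}

Let $V$ be a finite set. A \emph{hypergraph} $\mathcal E$ on $V$ is a finite list of nonempty subsets of $V$, with repetitions allowed. A set \emph{crosses} $U\subseteq V$ if it meets both $U$ and $V\setminus U$. Let $e_{\mathcal E}(U)$ be the number of members of $\mathcal E$ that meet $U$, and $d_{\mathcal E}(U)$ the number that cross $U$. For a list with one member $E$ we write $e_E$ and $d_E$. To \emph{merge} two disjoint members is to replace them by their union.

Call an integer-valued function $f$ on the subsets of $V$ \emph{admissible} if $f(U)=f(V\setminus U)$ for all $U$, and every pair $X,Y\subseteq V$ satisfies at least one of
\begin{align}
f(X)+f(Y)&\le f(X\cap Y)+f(X\cup Y),\label{sk1}\\
f(X)+f(Y)&\le f(X\setminus Y)+f(Y\setminus X).\label{sk2}
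\end{align}
(The usual term is symmetric skew-supermodular.) For a function invariant under complementation, replacing $X$ or $Y$ by its complement interchanges \eqref{sk1} and \eqref{sk2}.

The function $e_{\mathcal E}$ is increasing and submodular, meaning that it satisfies the reverse of \eqref{sk1}. Since $d_E(U)=e_E(U)+e_E(V\setminus U)-1$, the function $d_{\mathcal E}$ is submodular and invariant under complementation. So it satisfies the reverses of both \eqref{sk1} and \eqref{sk2}. Consequently $f-d_{\mathcal E}$ is admissible whenever $f$ is.

The next lemma is due to Bern\'ath and Kir\'aly \cite{BK}. We include the short argument for completeness.

\begin{lem}\label{merge}
If $f$ is admissible and $e_{\mathcal E}\ge f$, then a sequence of merges turns $\mathcal E$ into a hypergraph $\mathcal E'$ with $d_{\mathcal E'}\ge f$.
\end{lem}

\begin{proof}
We use induction on the number of members, the empty list being trivial. Write $e=e_{\mathcal E}$, and call $X$ \emph{tight} if $e(X)=f(X)$. Fix a member $E$.

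Suppose no tight set contains $E$. Then $e-e_E\ge f-d_E$, because $e_E(U)=d_E(U)$ if $U\not\supseteq E$, and $e(U)-1\ge f(U)$ if $U\supseteq E$. Remove $E$, apply the induction hypothesis to $f-d_E$, and put $E$ back.

Otherwise let $X$ be a maximal tight set containing $E$. We have $e(V\setminus X)\ge f(V\setminus X)=e(X)$. Since $E$ misses $V\setminus X$, some member $E'$ must miss $X$. Merging $E$ and $E'$ lowers $e(Y)$ by one if $Y$ meets both of them, and leaves it unchanged otherwise. So the induction hypothesis applies to the merged list, provided that no such $Y$ is tight.

Assume that one is. If $X,Y$ satisfy \eqref{sk1}, then
\[
e(X)+e(Y)\le f(X\cap Y)+f(X\cup Y)\le e(X\cap Y)+e(X\cup Y)\le e(X)+e(Y).
\]
So $X\cup Y$ is tight. It is larger than $X$, because $Y$ meets $E'$, and this contradicts the choice of $X$. If $X,Y$ satisfy \eqref{sk2}, then $e(X)+e(Y)\le e(X\setminus Y)+e(Y\setminus X)$. This is impossible, because $e$ is increasing and $E$ meets $Y$ but not $Y\setminus X$.
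\end{proof}

The \emph{degree} $\deg(i)$ of a point in a hypergraph is the number of members containing it.

\begin{thm}\label{engine}
Let $\varphi$ be a positive function on the nonempty subsets of a nonempty finite set $V$, satisfying \eqref{P1} and \eqref{P2}. Let $\mathcal H$ be a hypergraph on $V$ such that
\begin{equation}\label{conn}
d_{\mathcal H}(U)\ge\min\{\deg(i),\deg(j)\}\qquad\text{whenever } i\in U \text{ and } j\in V\setminus U.
\end{equation}
Let $\Delta$ be the largest degree, and put $T_l:=\{i\in V\mid\deg(i)\ge l\}$. Then
\[
\prod_{l=1}^{\Delta}\varphi(T_l)\le\prod_{S\in\mathcal H}\varphi(S).
\]
\end{thm}

\begin{proof}
We use induction on $|V|$. If $|V|=1$, the two sides are equal. Otherwise choose a point $s$ of least degree $p$, and put $W=V\setminus\{s\}$. By \eqref{conn} with $U=\{s\}$, all $p$ members containing $s$ meet $W$. Write them as $E_1+s,\dots,E_p+s$, so that $\mathcal E=(E_1,\dots,E_p)$ is a hypergraph on $W$. Let $\mathcal H_0$ consist of the remaining members. We proceed in three steps.

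\textit{Step 1. Removing $s$ while keeping \eqref{conn}.} For $U\subseteq W$, let
\[
R(U):=\max\bigl\{\min\{\deg(i),\deg(j)\}\ \big|\ i\in U,\ j\in W\setminus U\bigr\},
\]
with $R(\emptyset)=R(W)=0$. Clearly $R(U)=R(W\setminus U)$ and $R(U\cup U')\le\max\{R(U),R(U')\}$.

We claim that $R$ is admissible on $W$. Two sets $X,Y$ divide $W$ into four cells. After complementing $X$ or $Y$ if necessary, we may assume that $R$ is smallest on the cell $X\cap Y$. Then $R(X)\le R(X\setminus Y)$ and $R(Y)\le R(Y\setminus X)$, which gives \eqref{sk2} and proves the claim.

For $U\subseteq W$, condition \eqref{conn} gives $d_{\mathcal H_0}(U)+e_{\mathcal E}(U)=d_{\mathcal H}(U)\ge R(U)$. Apply Lemma~\ref{merge} on $W$ with $f=R-d_{\mathcal H_0}$ to obtain $\mathcal E'$. Let $\mathcal H'$ be the hypergraph on $W$ formed by $\mathcal H_0$ and $\mathcal E'$. Only disjoint sets were merged, so each point of $W$ has the same degree in $\mathcal H'$ as in $\mathcal H$. Since $d_{\mathcal H'}\ge R$, the hypergraph $\mathcal H'$ satisfies \eqref{conn}.

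\textit{Step 2. Comparing the products.} Put $h=\varphi(V)/\varphi(W)$, and let $g(E)=\varphi(E+s)/h$ for nonempty $E\subseteq W$. Inequality \eqref{P1} for the sets $E+s$ and $W$ says that
\[
\varphi(E)\le g(E).
\]
For disjoint nonempty $E,E'\subseteq W$, inequality \eqref{P2} for $E,E',\{s\}$ now gives
\[
g(E\cup E')^2\le\varphi(E\cup E')\,g(E)\,g(E')\le g(E\cup E')\,g(E)\,g(E').
\]
Thus $g(E\cup E')\le g(E)g(E')$, so a merge never increases the product of the values of $g$. It follows that
\[
\prod_{E\in\mathcal E}\varphi(E+s)=h^p\prod_{E\in\mathcal E}g(E)\ge h^p\prod_{E\in\mathcal E'}g(E)\ge h^p\prod_{E\in\mathcal E'}\varphi(E).
\]

\textit{Step 3. Applying the induction hypothesis.} The level sets of the degree in $\mathcal H'$ are $W$ for $l\le p$ and $T_l$ for $p<l\le\Delta$. Therefore
\[
\prod_{S\in\mathcal H}\varphi(S)\ge h^p\prod_{S\in\mathcal H'}\varphi(S)\ge h^p\,\varphi(W)^p\prod_{l=p+1}^{\Delta}\varphi(T_l)=\varphi(V)^p\prod_{l=p+1}^{\Delta}\varphi(T_l).
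\]
As $T_l=V$ for $l\le p$, this is the required inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Clearly (b) implies (a).

Assume (a), and fix $A\in S^{++}_{n,n-1}$. Multiplying row and column $i$ by $z>0$ keeps $A$ in this set, and multiplies each principal minor involving $i$ by $z^2$. Letting $z\to0$ and $z\to\infty$ shows that $i$ lies in equally many $\alpha_j$ and $\beta_j$. Next, suppose a split $\{U,U^c\}$ is captured by $a$ of the $\alpha_j$ and by $b$ of the $\beta_j$. By \eqref{orders}, inequality \eqref{extfan} for $A_{U,\delta}$ gives $\delta^b=O(\delta^a)$. Hence $a\le b$, and (c) holds.

Assume (c), and let $A\in S^{++}_{n,n-1}$. Consider the hypergraph $\mathcal H=(\alpha_1^c,\dots,\alpha_m^c)$ on $N$. The nested sets $\beta_m^c\supseteq\dots\supseteq\beta_1^c$ give the same degrees as $\mathcal H$, so $T_l=\beta_{m+1-l}^c$ and $\Delta=m-t$. A set fails to capture $\{U,U^c\}$ exactly when its complement crosses $U$. So the second part of (c) says that
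\[
d_{\mathcal H}(U)\ge\#\{l\mid T_l\text{ crosses }U\}=\min\Bigl\{\max_{i\in U}\deg(i),\ \max_{j\in U^c}\deg(j)\Bigr\},
\]
which is \eqref{conn}. By Lemma~\ref{axioms}, Theorem~\ref{engine} applies to the function \eqref{phi}. It gives
\[
\left(\frac4{|\det(A)|}\right)^{m-t}\prod_{j=t+1}^m\det(A[\beta_j])\le\left(\frac4{|\det(A)|}\right)^{m}\prod_{j=1}^m\det(A[\alpha_j]),
\]
and this is (b). The optimality of $4$ is shown in the next example.
\end{proof}

The reformulation \eqref{conn} shows that (c) can be checked in polynomial time, by one minimum cut computation for each pair $i,j$.

\begin{ex}[Sharpness of Theorem~\ref{main}]\label{cycle}
Let $n\ge3$, let $P$ be the matrix of the cyclic shift on $N$, and let
\[
A=2\cos(\pi/n)\,I-P-P^T.
\]
The principal submatrix on $r\le n-1$ cyclically consecutive indices is tridiagonal in that order, with determinant $\sin((r+1)\pi/n)/\sin(\pi/n)$. This is positive for $r\le n-2$, equals $1$ for $r=n-2$, and vanishes for $r=n-1$. So all principal submatrices of order $n-1$ are PSD. Also
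\[
\det(A)=\prod_{j=0}^{n-1}\Bigl(2\cos\frac\pi n-2\cos\frac{2\pi j}n\Bigr)=2\cos\pi-2=-4 .
\]
Take the $n$ sets $\alpha_j=\{j,j+1\}^c$, with indices modulo $n$. Let $t=n-2$ of the $\beta_j$ equal $N$, and let the other two be empty. A cycle crosses every split at least twice, so (c) holds. For the matrix $A$, both sides of \eqref{extfan} with $C=4^t$ equal $4^{n-2}$.
\end{ex}

\begin{proof}[Proof of Corollary~\ref{weights}]
Diagonal scaling and the matrices $A_{U,\delta}$ show, exactly as above, that \eqref{polytope} is necessary. Conversely, \eqref{polytope} and $w\ge0$ define a rational polytope. For fixed $A\in S^{++}_{n,n-1}$ the inequality is continuous in $w$, so we may assume that $w$ is rational, with common denominator $t$. List each $\alpha$ exactly $tw_\alpha$ times. Let $t$ of the $\beta_j$ equal $N$ and the rest be empty. Then \eqref{polytope} is condition (c), and the $t$th root of (b) is the claim.
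\end{proof}

\subsection{The best exponent when the cut condition fails}

The classification also measures how badly an inequality fails.

\begin{thm}
Let $n\ge3$, and let $\alpha_1,\dots,\alpha_m$ be sets of size at most $n-2$ that cover each index exactly $t\ge1$ times. Let $\tau$ be the largest number of them capturing a single split. Then $t\le\tau\le2t$, and every $A\in S^+_{n,n-1}$ with unit diagonal satisfies
\[
\left(\frac{|\det(A)|}4\right)^{\tau}\le\prod_{j=1}^m\det(A[\alpha_j]).
\]
If $\tau>t$, then no smaller exponent works, even with an additional constant factor.
\end{thm}

\begin{proof}
Each side of a split lies in at most $t$ of the sets, and a split with a singleton side is captured exactly $t$ times. Hence $t\le\tau\le2t$. Add $\tau-t$ copies of every singleton to the list. Now each index is covered $\tau$ times and each split is captured at most $\tau$ times, so Theorem~\ref{main} gives the inequality.

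If $\tau>t$, the maximum is attained at a split with $|U|,|U^c|\ge2$. The diagonal entries of $A_{U,\delta}$ are then $\asymp1$. After rescaling them to $1$, we still have $|\det(A)|\asymp\delta$, while the product is $\asymp\delta^\tau$.
\end{proof}

For example, when $2\le|\alpha|\le n-2$, the correct substitute for Fischer's inequality is
\[
\det(A)\ge-4\sqrt{a_{11}\cdots a_{nn}\,\det(A[\alpha])\det(A[\alpha^c])}.
\]

\section{Inequalities for Lorentzian Matrices}

The following correspondence is classical in hyperbolic geometry, where it relates the facet normals of a simplex to its vertices; see, for instance, \cite{Luo}.

\begin{lem}\label{inverse}
Let $B\in\mathcal S^n$ be invertible and $A=-B^{-1}$. Then $A\in S^{++}_{n,n-1}$ if and only if $B$ has positive diagonal and exactly one positive eigenvalue. In that case $DBD$ is Lorentzian for some diagonal matrix $D$ of signs, and
\begin{equation}\label{jacobi}
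b_{ij}^2-b_{ii}b_{jj}=\frac{\det(A[\{i,j\}^c])}{|\det(A)|}\qquad\text{for } i\ne j.
\end{equation}
\end{lem}

\begin{proof}
Under either hypothesis, $A$ has one negative and $n-1$ positive eigenvalues. By interlacing, $A[\{i\}^c]$ is then PD exactly when its determinant $-b_{ii}\det(A)$ is positive, that is, when $b_{ii}>0$. Such a matrix $B$ is the Gram matrix of timelike vectors for a form of signature $(1,n-1)$. After changes of sign these vectors lie in the same half of the light cone, and then all their inner products are positive. Formula \eqref{jacobi} is Jacobi's identity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lorentz}]
Suppose \eqref{tour} holds. Scaling row and column $i$ of an invertible Lorentzian matrix shows that $\sum_{j\ne i}x_{ij}=2$. Now take $B=-A_{U,\delta}^{-1}$, up to the signs in Lemma~\ref{inverse}. By \eqref{orders} and \eqref{jacobi}, we have $|\det(B)|\asymp\delta^{-1}$, while $b_{ij}^2-b_{ii}b_{jj}$ is $\asymp\delta^{-1}$ if $\{i,j\}$ crosses $U$ and $\asymp1$ otherwise. So the pairs crossing $U$ have total weight at least $2$.

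Conversely, let $x$ lie in the subtour polytope, so that $\sum_{i<j}x_{ij}=n$. Give $\{i,j\}^c$ the weight $x_{ij}/(n-2)$, and give all other sets weight zero. These weights satisfy \eqref{polytope}.

Let $B$ be Lorentzian. The numbers $b_{ij}^2-b_{ii}b_{jj}$ are nonnegative by interlacing, so we may assume that $B$ is invertible. It then has exactly one positive eigenvalue. Passing to $B+\varepsilon I$, we may also assume that its diagonal is positive. Corollary~\ref{weights} for $A=-B^{-1}$, together with \eqref{jacobi}, gives
\[
|\det(A)|^{n-2}\le4^{n-2}\,|\det(A)|^n\prod_{i<j}\bigl(b_{ij}^2-b_{ii}b_{jj}\bigr)^{x_{ij}}.
\]
This is \eqref{tour} with $C=2^{n-2}$. For a Hamiltonian cycle, equality is approached by $-(A+\varepsilon I)^{-1}$, up to signs, with $A$ as in Example~\ref{cycle}.
\end{proof}

\begin{ex}
Let $x$ lie in the subtour polytope. For convex bodies in $\mathbb R^d$, the matrix of mixed volumes $b_{ij}=V(K_i,K_j,L_3,\dots,L_d)$ is Lorentzian by the Alexandrov--Fenchel inequality. Shephard's inequalities give the sign of its determinant (see \cite{vH}). Inequality \eqref{tour} bounds its size by the pairwise Alexandrov--Fenchel deficits.

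The matrix $(\ell_{ij}^2)$ of squared edge lengths of a simplex in $\mathbb R^{n-1}$ is also Lorentzian. By the Cayley--Menger formulas, its determinant has absolute value $2^n((n-1)!\,v\rho)^2$, where $v$ is the volume and $\rho$ is the circumradius. Hence
\[
2\,(n-1)!\,v\rho\le\prod_{i<j}\ell_{ij}^{\,x_{ij}}.
\]
For a triangle this is the identity $4v\rho=\ell_{12}\ell_{13}\ell_{23}$.
\end{ex}

\section{Extended Fischer's Inequality for All $k$}

For smaller $k$ there may be several negative eigenvalues, and the determinant can have either sign. The following bound applies regardless.

\begin{thm}\label{bilinear}
Let $A\in\mathcal S^{n,k}$. Let $\alpha_1,\dots,\alpha_m$ and $\gamma_1,\dots,\gamma_q$ be lists of nonempty sets covering each index exactly $t\ge1$ and $u\ge1$ times, respectively. If $|\alpha_j\cup\gamma_l|\le k$ for all $j,l$, then
\[
\det(A)^2\le n^n\prod_{j=1}^m\det(A[\alpha_j])^{1/t}\prod_{l=1}^q\det(A[\gamma_l])^{1/u}.
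\]
\end{thm}

\begin{proof}
Passing to $A+\varepsilon I$, assume that the principal submatrices of order $k$ are PD. Let $M_l$ be $A[\gamma_l]^{-1}$ padded with zeros to order $n$. The matrix $M=\frac1u\sum_lM_l$ is PD.

On the indices $\alpha_j\cup\gamma_l$, the matrix $A-AM_lA$ is a Schur complement of a PD matrix, padded with zeros. Hence $(AM_lA)[\alpha_j]\preceq A[\alpha_j]$. Since $q\le nu$, we get $(AMA)[\alpha_j]\preceq nA[\alpha_j]$. Inequality \eqref{fan} for the PSD matrix $AMA$ therefore gives
\[
\det(A)^2\det(M)\le n^n\prod_j\det(A[\alpha_j])^{1/t}.
\]
Next apply \eqref{fan} to $X=M^{-1}$, and use $\log y\le y-1$ on the eigenvalues of $A[\gamma_l]^{-1}X[\gamma_l]$:
\[
u\log\det(X)\le\sum_l\log\det(X[\gamma_l])\le\sum_l\Bigl(\log\det(A[\gamma_l])+\operatorname{tr}(M_lX)-|\gamma_l|\Bigr).
\]
Both $\sum_l\operatorname{tr}(M_lX)$ and $\sum_l|\gamma_l|$ equal $nu$. Thus $\det(M)^{-1}\le\prod_l\det(A[\gamma_l])^{1/u}$, and the theorem follows.
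\end{proof}

\begin{proof}[Proof of Theorem~\ref{allk}]
If $|\pi_1|+|\pi_2|\le k$, use the partition for both lists in Theorem~\ref{bilinear}. This gives $\theta=1$. If $|\pi_1|<k$, use the partition and the list of singletons. This gives $\theta=2$.

Suppose that $|\pi_1|<k<|\pi_1|+|\pi_2|$. Choose $U\subseteq\pi_1$ and $U'\subseteq\pi_2$ with $|U|+|U'|=k+1$; both sets have at least two elements. Place on $U\cup U'$ the test matrix of order $k+1$ for the split $\{U,U'\}$, rescaled to unit diagonal, and take its direct sum with the identity. The result lies in $\mathcal S^{n,k}$. By \eqref{orders}, it has $|\det(A)|\asymp\delta$ and $\prod_j\det(A[\pi_j])\asymp\delta^2$. So $\theta\ge2$.

Finally, suppose that $|\pi_1|=k$. Place $(kI_{k+1}-J_{k+1})/(k-1)$ on $\pi_1$ and one further index, and again take the direct sum with the identity. This matrix lies in $\mathcal S^{n,k}$, has unit diagonal and is invertible, but $\det(A[\pi_1])=0$. So no exponent works.
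\end{proof}

\end{document}
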